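# Storage capacity and learned competition in modular restricted Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an assembly of $L$ restricted Boltzmann machines with coupled hidden layers, trained to map $L$-tuples of binary archetypes to labels that inhibit one another with strength $\lambda$. We determine its storage capacity. For $K\simeq\alpha N$ random archetypes of $N$ bits, error-free classification and reconstruction are possible below, and impossible above, the load

$$\alpha_c=\sup_{t>0}\Bigl\{1-\mathbb E\,\mathrm{dist}\bigl(Z,[\Lambda t,t]\bigr)^2\Bigr\},\qquad \Lambda=\lambda(L-1),\quad Z\sim\mathcal N(0,1).$$

We then train the weights and the inter-module couplings together. At zero noise and at every load below $\alpha_c$, a damped form of one-step contrastive divergence converges to an error-free machine from every initial condition. The learned couplings are, up to one gain per class, the antagonistic ones that have so far been imposed by hand. The undamped rule does the same up to a positive load, for an explicit range of $\lambda$, and an approximate version holds with noise. This answers a question of Agliari, Lepre and Roscani.

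## 1 Introduction

The theory of the perceptron rests on two results. A capacity theorem says how many associations can be stored [1,2], and a convergence theorem says that a local rule finds a solution when one exists [3]. For restricted Boltzmann machines (RBMs) trained by one-step contrastive divergence (CD-1) [4], both are harder to obtain. The same weights serve for recognition and for reconstruction, and the CD-1 update is in general not a gradient [5]. One way around this is to guess the weights from the equivalence between RBMs and Hopfield networks [6], and then to check that learning nearly preserves them [7].

Agliari, Lepre and Roscani [8] followed this route for the RBM associated with $L$ competing Hopfield networks [9]. With the inter-module couplings fixed by hand, they proved that the mean CD-1 update is small at the Hebbian weights, and they observed convergence numerically at low load. They closed by asking whether CD-1, started from random couplings, finds the antagonistic ones by itself. Their work also leaves open how many classes such a machine can hold, and how much capacity the competition costs.

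In this work we address both questions for the simple classification task of [8]. We compute the capacity for every $L$ and every admissible $\lambda$. We also prove a convergence theorem for the joint training of weights and couplings, valid for arbitrary archetypes.

Earlier convergence results for contrastive divergence impose conditions on the bias of the update [10], or assume data drawn from the model and a sufficiently long chain [11,12]. Here the chain has one step, and the data are not drawn from any machine in the family. Our argument is closer to perceptron mistake bounds and their relatives for energy-based models [3,13,14].

On the static side, perfect reconstruction by RBMs was studied combinatorially in [15], and a replica capacity for an autoencoder with a frozen encoder was found in [16]. Without inhibition, our threshold is the value $1/2$ of Wendel's theorem [17]. With inhibition, the constraints couple all the hidden units, so the problem no longer splits into independent perceptrons. We use the theory of conic phase transitions [18,19], and most of the work goes into removing this coupling.

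Section 2 describes the machine and its error-free states. Section 3 gives the learning rule and the theorems. Section 4 lists what remains open. The proofs are in Appendices A–C.

## 2 The Model

Let $\Xi\in\{-1,+1\}^{N\times K}$ have the archetypes $\xi^1,\dots,\xi^K$ as columns, with $K\ge L+1$. Fix $\lambda\ge0$ with $\Lambda:=\lambda(L-1)<1$, and take $\lambda=0$ if $L=1$. Let $g$ be the $L\times L$ matrix with unit diagonal and off-diagonal entries $-\lambda$. Then

$$g^{-1}=\kappa\Bigl(I+\frac{\lambda}{1-\Lambda}\mathbf 1\mathbf 1^T\Bigr)\succeq\kappa I,\qquad \kappa:=\frac1{1+\lambda}\in(\tfrac12,1].$$

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\infty$ for the largest entry in modulus.

Module $a$ has visible neurons $\sigma^a\in\{\pm1\}^N$, hidden neurons $z^a\in\mathbb R^K$, and weights $W^a\in\mathbb R^{N\times K}$ with columns $w^{\mu,a}$. The $L$ hidden neurons of class $\mu$ form a vector $z_\mu\in\mathbb R^L$ and interact through a symmetric positive definite matrix $x_\mu$. We collect the parameters in $\theta=(W,x)$. Measuring the hidden variables of [8] in units of $\sqrt N$, the Gibbs weight is $e^{-\beta NH_\theta}$, where

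$$H_\theta(\sigma,z)=\sum_{\mu=1}^K\Bigl[\tfrac12z_\mu^Tx_\mu z_\mu-z_\mu\cdot m_\mu(\sigma)\Bigr],\qquad m_\mu^a(\sigma):=\frac{w^{\mu,a}\cdot\sigma^a}{N}.$$

The conditional laws factorise:

$$\mathcal P(\sigma_i^a\mid z)\propto e^{\beta\sigma_i^a(W^az^a)_i},\qquad z_\mu\mid\sigma\sim\mathcal N\bigl(x_\mu^{-1}m_\mu(\sigma),(\beta Nx_\mu)^{-1}\bigr).\tag{1}$$

An *item* is a tuple $(\mu_1,\dots,\mu_L)$ of distinct classes. As in [8], its query $s$ and its label $y$ are

$$s^a=\xi^{\mu_a},\qquad y^a=\mathbf e_{\mu_a}-\lambda\sum_{b\ne a}\mathbf e_{\mu_b}.$$

Note that $|y^a|^2\le2$ and $|y_\mu|^2\le2$. Noisy queries are treated in Section 3.5.

### 2.1 Exact classifiers

**Definition 1.** The machine $\theta$ is an *exact classifier* if, for every item and all $\mu,i,a$,

$$x_\mu^{-1}m_\mu(s)=y_\mu,\qquad s_i^a\,(W^ay^a)_i\ge0.\tag{2}$$

In words, at $\beta=\infty$ each query produces its label, and each label reproduces its query up to ties. These conditions determine the form of the couplings.

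**Lemma 1.** In an exact classifier, $\Xi^TW^a=N\,\mathrm{diag}(c_1^a,\dots,c_K^a)$ with all $c^a_\mu>0$. If $\lambda>0$, then $c_\mu^a=c_\mu$ does not depend on $a$, and $x_\mu=c_\mu g^{-1}$. If $\lambda=0$, then $x_\mu$ is diagonal.

*Proof.* For $\nu\neq\mu$, take an item with $\mu_a=\nu$ that does not contain $\mu$. Then $y_\mu=0$, so $w^{\mu,a}\cdot\xi^\nu=0$. Now take an item with $\mu_a=\mu$. Then $y_\mu=g\mathbf e_a$ and $m_\mu(s)=c_\mu^a\mathbf e_a$, so $c_\mu^ax_\mu^{-1}\mathbf e_a=g\mathbf e_a$. The $a$-th component gives $c_\mu^a>0$. Symmetry of $x_\mu^{-1}$ gives $\lambda/c_\mu^a=\lambda/c_\mu^b$. ∎

The weights of an exact classifier are thus dual to the archetypes, as in the projection rule [20], but they must also satisfy sign constraints. The Hebbian weights $W^a=\Xi$ qualify only if the archetypes are exactly orthogonal.

**Definition 2.** A *teacher* with margin $\gamma>0$ is a matrix $V\in\mathbb R^{N\times K}$ such that $\Xi^TV=N\,\mathrm{diag}(c_\mu)$ with all $c_\mu\ge1$, and $s_i^a(Vy^a)_i\ge\gamma$ for every item and all $i,a$. It defines the exact classifier $\theta^\star$ with $W^a=V$ and $x_\mu=c_\mu g^{-1}$. Its *condition number* is

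$$\Theta:=\max\frac{(1+\lambda)|d|^2}{2\,y^a\cdot d},\qquad d:=\frac1NV^T(s^a\mathbf 1_F).\tag{3}$$

The maximum runs over items, modules and non-empty sets $F$ of sites, and $s^a\mathbf 1_F$ is $s^a$ with the entries outside $F$ set to zero.

Any exact classifier with strict inequalities in (2) yields a teacher, namely a multiple of $W^1$. The number $\Theta$ compares the effect of a set of wrong spins on the hidden layer with their energy cost. Since $|d|^2\le\|V\|^2|F|/N^2$ and $y^a\cdot d\ge\gamma|F|/N$,

$$\Theta\le\frac{(1+\lambda)\|V\|^2}{2\gamma N}<\infty.\tag{4}$$

## 3 Analytical Results

### 3.1 Learning rules

Given an item $(s,y)$, we follow [8]: we sample $\sigma$ from $\mathcal P(\cdot\mid y)$, and then $z$ from $\mathcal P(\cdot\mid\sigma)$. The chain visits $(\sigma,y)$ and then $(\sigma,z)$. In the negative phase we give these two states the weights $1-q$ and $q$, where $q\in(0,1]$:

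$$\begin{aligned}W^a&\leftarrow W^a+\epsilon\bigl[s^a(y^a)^T-\sigma^a\bigl((1-q)y^a+qz^a\bigr)^T\bigr],\\ x_\mu&\leftarrow x_\mu+\tfrac{\epsilon q}{2}\bigl[z_\mu z_\mu^T-y_\mu y_\mu^T\bigr].\end{aligned}\tag{5}$$

For $q=1$ this is CD-1, and the first line is the rule of [8] with $\beta$ absorbed in $\epsilon$. For $q<1$ we call it *damped* CD-1. A similar damping is used in recirculation learning [21].

The couplings must stay positive definite. After each step we therefore project onto a closed convex set $\mathcal C\subseteq\{\theta:x_\mu\succeq\kappa I\ \forall\mu\}$, in the norm

$$|\theta|_N^2:=\frac1N\sum_a|W^a|^2+\sum_\mu|x_\mu|^2.$$

By default $\mathcal C$ is this whole set, so the projection only raises eigenvalues of $x_\mu$ that fall below $\kappa$.

At *zero noise*, the sampling steps are $\sigma^a=\mathrm{sign}(W^ay^a)$, with ties broken arbitrarily, and $z_\mu=x_\mu^{-1}m_\mu(\sigma)$. This dynamics is invariant under a common rescaling of $\theta$, $\epsilon$ and the eigenvalue floor. Any positive floor would therefore do, and the value $\kappa$ gives the machine no information about $g$.

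We denote by $p_t$ the number of wrong spins in $\sigma$ at step $t$, summed over the modules and divided by $N$.

### 3.2 Convergence theorem

**Theorem 1.** Let the archetypes be arbitrary, and let $V$ be a teacher with $\theta^\star\in\mathcal C$ and $q\Theta<1$. For any $\theta_0\in\mathcal C$, set

$$\varsigma:=1-\sqrt{q\Theta},\qquad D:=|\theta_0-\theta^\star|_N,\qquad M:=\max\Bigl\{\frac8\gamma,\;4q+2q\bigl(|\theta^\star|_N+D+1\bigr)^2\Bigr\}.$$

Run (5) at zero noise with a constant rate $0<\epsilon\le\varsigma/M$. Then, for every sequence of items,

$$\sum_{t\ge0}\bigl(2\gamma p_t+q\kappa|z_t-y_t|^2\bigr)\le\frac{D^2}{\epsilon\varsigma}.\tag{6}$$

In particular, only finitely many spins are ever reconstructed wrongly. Suppose further that, for some $n$, infinitely many windows of $n$ consecutive steps contain every item. Then $\theta_t$ converges to an exact classifier. For $\lambda>0$,

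$$x_{\mu,t}\longrightarrow c_\mu^\infty\,g^{-1}\quad\text{with }c_\mu^\infty>0,\quad\text{for every }\mu.$$

The window condition holds for training by epochs, and almost surely for independent uniform items.

**Remark 1.** Suppose that no $\theta\in\mathcal C$ within distance $D$ of $\theta^\star$ can produce a wrong spin. Then the theorem holds with $\varsigma=1$ and without the assumption $q\Theta<1$. This is the case if $D<\gamma/\sqrt{2N}$, so undamped CD-1 converges near every teacher. It is also the case if $\mathcal C$ freezes the weights at $V$, so undamped CD-1 then learns the couplings from any start, for every $\Lambda<1$.

### 3.3 Storage capacity

From now on the entries of $\Xi$ are independent uniform signs, and $L$ and $\lambda$ are fixed. "With high probability" means with probability tending to one as $N\to\infty$. For a standard Gaussian $Z$, define

$$\alpha_c(\Lambda):=\sup_{t>0}\Bigl\{1-\mathbb E(Z-t)_+^2-\mathbb E(\Lambda t-Z)_+^2\Bigr\}.\tag{7}$$

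**Theorem 2.** Let $K/N\to\alpha>0$.

(a) If $\alpha<\alpha_c(\Lambda)$, there are constants $A,\gamma>0$ such that, with high probability, a teacher exists with margin $\gamma$ and $\|V\|_\infty\le A$.

(b) If $\alpha>\alpha_c(\Lambda)$, then with high probability no exact classifier exists, for any weights and couplings.

In case (a), the bound (4) gives $\Theta\le A^2K/\gamma$. Theorem 1 then shows that learning attains the capacity.

**Corollary 1.** Let $\alpha<\alpha_c(\Lambda)$ and $q=\gamma/(4A^2K)$. With high probability, the conclusions of Theorem 1 hold for every initial condition and every sufficiently small constant rate. If $|\theta_0|_N^2=O(K)$, as for standard Gaussian weights and bounded couplings, the rate can be chosen independently of $N$. In that case $\sum_tp_t=O(K)$ and $\sum_t|z_t-y_t|^2=O(K^2)$.

The capacity depends on the architecture only through the total inhibition $\Lambda$. It equals $1/2$ at $\Lambda=0$. It is about $0.11$ for the values $L=3$, $\lambda=0.2$ used in the training experiments of [8], and it behaves as $(1-\Lambda)^2/2\pi$ when $\Lambda\to1$. For comparison, Hebb's rule recalls only $O(N/\ln N)$ patterns without error [22].

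The interval in the formula has a simple origin. At each site, a class must overcome the inhibition of its $L-1$ strongest rivals of the same sign. Almost all weights of that sign are then confined, in modulus, to an interval $[\Lambda b,b]$. The machine may choose these $2N$ scales $b$ after seeing the archetypes. Part (b) shows that this freedom gains nothing.

### 3.4 The undamped rule at extensive load

Corollary 1 uses a damping of order $1/K$. At smaller loads, still proportional to $N$, the damping can be made constant or removed.

**Theorem 3.** Assume one of the following:

1. $q=1$ and $\lambda<3/(4L+1)$;
2. $q=1$ and $L\ge L_0(\Lambda)$, where $L_0(\Lambda)$ is finite for every $\Lambda<1$;
3. $q\le1$ and $q<2(1-\Lambda)/(1+\lambda)$.

Then there are constants $\alpha_0,c>0$ such that, if $K\le\alpha_0N$, with high probability a teacher exists with

$$c_\mu=1,\qquad\|V\|_\infty\le2,\qquad\gamma=(1-\Lambda)/2,\qquad q\Theta\le1-c.$$

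Theorem 1 then applies to every initial condition, whether the couplings are learned or frozen at $g^{-1}$.

The first case includes $L=3$, $\lambda=0.2$, as well as the single RBM.

### 3.5 Thermal noise and noisy examples

In [8] the positive phase uses a cue $\tilde s$ in place of $s$, obtained by majority vote over $n_{\rm b}$ examples of quality $r$. Its expected fraction of wrong bits is at most $e^{-n_{\rm b}r^2/2}$. We allow any cues whose expected fraction of wrong bits is at most $\pi$ at every step. Write $\bar z_\mu:=x_\mu^{-1}m_\mu(\sigma)$.

**Theorem 4.** Let the archetypes be arbitrary, and let $V$ be a teacher with $q\Theta<1$. Let $\mathcal C=\{\|W^a\|_\infty\le A,\ \kappa I\preceq x_\mu\preceq AI\}$ contain $\theta^\star$. Run (5) with independent uniform items, cues as above, and sampling from (1) at $\beta\ge1$. There is $C=C(A,L,\gamma,q,\varsigma)$ such that, for all $\theta_0\in\mathcal C$, $\epsilon\le1/C$ and $T\ge1$,

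$$\frac1T\sum_{t<T}\mathbb E\Bigl[p_t+|\bar z_t-y_t|^2+\frac1K\sum_\mu\sum_{a\ne b}(x_{\mu,t}\,g)_{ab}^2\Bigr]\le C\Bigl(\frac K{\epsilon T}+\frac1\beta+\pi\Bigr).$$

The last term on the left vanishes exactly when the couplings have the form given in Lemma 1. In the setting of Theorem 3, $C$ does not depend on $N$ or $K$. For fixed noise levels, a bounded number of presentations per class therefore brings the time-averaged errors down to order $1/\beta+\pi$.

**Remark 2.** The theorem of [8] bounds one mean update at planted weights and fixed couplings, with a remainder caused by the overlaps between archetypes. Theorems 1 and 4 control the whole trajectory, with the couplings learned. They have no such remainder, because training compensates for the overlaps.

## 4 Conclusions

The modular RBM has the sharp capacity (7), and a local contrastive rule attains it. The antagonistic couplings need not be planted, since training recovers them from arbitrary initial values. Their source is the label code. With one-hot labels, Lemma 1 and Theorem 1 show that any initial interaction between the modules is erased, even though two modules are never shown the same class.

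Our results for the undamped rule are not sharp. We prove local convergence up to $\alpha_c$, but global convergence only up to a load $\alpha_0$ that we have not computed, and only in cases 1 and 2 of Theorem 3. Whether undamped CD-1 has a dynamical threshold strictly below $\alpha_c$ remains open. The hard classification task of [8] is not treated here.

## Appendix A. Proofs of Theorems 1 and 4

Set $\phi(\sigma,z):=\bigl((\sigma^a(z^a)^T)_a,(-\frac12z_\mu z_\mu^T)_\mu\bigr)$, so that $H_\theta=-\langle\theta,\phi\rangle_N$. The increment in (5) is $\epsilon U$, where

$$U=[\phi(s,y)-\phi(\sigma,y)]+q\,[\phi(\sigma,y)-\phi(\sigma,z)].$$

Write $\Delta:=z-y$ and $|v|_x^2:=\sum_\mu v_\mu^Tx_\mu v_\mu$.

**Lemma 2.** Let $\theta'=(W',x')$ be an exact classifier, and let $d^a:=(W'^a)^T(s^a-\sigma^a)/2N$. For all $\theta,\sigma,z$,

$$\begin{aligned}\langle\theta-\theta',U\rangle_N={}&\frac1N\sum_a(s^a-\sigma^a)\cdot W^ay^a+\frac q2\bigl(|z-\bar z|_x^2-|\bar z-y|_x^2\bigr)\\&-2\,y\cdot d-2q\,\Delta\cdot d-\frac q2|\Delta|_{x'}^2.\end{aligned}\tag{8}$$

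Moreover,

$$|U|_N^2\le16p+2q^2|\Delta|^2+\frac{q^2}4\sum_\mu|\Delta_\mu|^2(|z_\mu|+|y_\mu|)^2.\tag{9}$$

*Proof.* Up to a term independent of $z$, we have $H_\theta(\sigma,z)=\frac12|z-\bar z|_x^2$. Hence the first line of (8) equals $\langle\theta,U\rangle_N$.

For the machine $\theta'$, condition (2) gives $m_\mu(\sigma)=x'_\mu y_\mu-2d_\mu$. Therefore

$$H_{\theta'}(\sigma,y)-H_{\theta'}(s,y)=2y\cdot d,\qquad H_{\theta'}(\sigma,z)-H_{\theta'}(\sigma,y)=2\Delta\cdot d+\tfrac12|\Delta|^2_{x'}.$$

This gives the second line.

For (9), the weight part of $U$ is $(s^a-\sigma^a)(y^a)^T-q\sigma^a(\Delta^a)^T$, with $\sum_a|s^a-\sigma^a|^2=4Np$ and $|y^a|^2\le2$. The coupling part is $\frac q2(\Delta_\mu z_\mu^T+y_\mu\Delta_\mu^T)$. ∎

### Proof of Theorem 1

**Step 1: the drift.** Take $\theta'=\theta^\star$, and put

$$f:=2y\cdot d,\qquad\mathcal E:=f+q\kappa|\bar z-y|^2.$$

In each module, $d^a$ is the vector in (3) for the set of wrong spins. Summing over the modules gives $f\ge2\gamma p$ and $|d|^2\le\kappa\Theta f$. By the arithmetic–geometric mean inequality,

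$$2q\,|\bar z-y|\,|d|\le\sqrt{q\Theta}\;\mathcal E.\tag{10}$$

At zero noise $z=\bar z$, and the first term of (8) is non-positive. Since $x_\mu,x_\mu^\star\succeq\kappa I$, we obtain

$$\langle\theta-\theta^\star,U\rangle_N\le-\mathcal E+2q|\Delta||d|\le-\varsigma\mathcal E.$$

**Step 2: the error bound.** Suppose that $|\theta_t-\theta^\star|_N\le D$. Then $|z_\mu|\le2|m_\mu|\le2|\theta_t|_N\le2(|\theta^\star|_N+D)$, so (9) gives $|U_t|_N^2\le M\mathcal E_t$. The projection does not increase the distance to $\theta^\star$. Hence

$$|\theta_{t+1}-\theta^\star|_N^2\le|\theta_t-\theta^\star|_N^2-(2\epsilon\varsigma-\epsilon^2M)\mathcal E_t\le|\theta_t-\theta^\star|_N^2-\epsilon\varsigma\mathcal E_t.$$

By induction this holds for all $t$, and summation gives (6).

**Step 3: convergence.** Since $Np_t$ is an integer, $\sigma_t=s_t$ for all large $t$. Also $\Delta_t\to0$ and $\theta_{t+1}-\theta_t\to0$. Take a sequence of windows containing every item, along whose starting times $\theta_t$ converges to some $\theta_\infty\in\mathcal C$. All iterates in these windows have the same limit. Passing to the limit item by item shows that $\theta_\infty$ satisfies (2).

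Now use (8) with $\theta'=\theta_\infty$. For large $t$ we have $d=0$, so

$$\langle\theta_t-\theta_\infty,U_t\rangle_N\le-q\kappa|\Delta_t|^2,\qquad|U_t|_N^2\le Mq\kappa|\Delta_t|^2.$$

Thus $|\theta_t-\theta_\infty|_N$ is eventually non-increasing. It tends to zero along a subsequence, and therefore along the whole sequence. Lemma 1 identifies the limiting couplings. ∎

In the setting of Remark 1, $d=0$ throughout the induction, so Step 1 holds with $\varsigma=1$. The condition $D<\gamma/\sqrt{2N}$ suffices because $|((W^a-V)y^a)_i|\le\sqrt{2N}\,D$.

### Proof of Theorem 4

The existence of a teacher implies $K\le N$. We average (8), with $\theta'=\theta^\star$, over the sampling steps.

A site with $u=s_i^a(W^ay^a)_i$ contributes on average $2u/(1+e^{2\beta u})\le1/\beta$ to the first sum. The noise $\zeta=z-\bar z$ is centred given $\sigma$, and $\mathbb E|\zeta|_x^2=KL/\beta N\le L/\beta$. With Jensen's inequality and (10), this gives

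$$\mathbb E\langle\theta-\theta^\star,U\rangle_N\le-\varsigma\,\mathbb E\mathcal E+2L/\beta.$$

On $\mathcal C$ we have $|\bar z_\mu|\le2A\sqrt L$. The last sum in (9) is therefore at most $C\sum_\mu(|\bar z_\mu-y_\mu|^2+|\zeta_\mu|^2)(1+|\zeta_\mu|^2)$. It follows that $\mathbb E|U|_N^2\le C(\mathbb E\mathcal E+1/\beta)$.

Using the cue adds $(\tilde s^a-s^a)(y^a)^T$ to the weight part of $U$. The squared norm of this term, and its inner product with $\theta-\theta^\star$, are each at most $C$ times the fraction of wrong cue bits. For $\epsilon\le1/C$ we conclude that

$$\mathbb E|\theta_{t+1}-\theta^\star|_N^2\le\mathbb E|\theta_t-\theta^\star|_N^2-\epsilon\varsigma\,\mathbb E\mathcal E_t+C\epsilon(1/\beta+\pi).$$

Since $|\theta_0-\theta^\star|_N^2\le CK$, summation bounds the first two terms in the theorem.

For the third term, associate to each item the residuals

$$r_\mu:=m_\mu(s)-x_\mu y_\mu=m_\mu(s)-m_\mu(\sigma)+x_\mu(\bar z_\mu-y_\mu).$$

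Their entries are at most $2Ap+A|\bar z-y|$ in modulus. Fix $a\ne b$, draw a uniform item, and put $\mu=\mu_b$. Replace $\mu_b$ by a uniform class outside the item. The new item is again uniform, and its residual $r'$ satisfies $r_\mu'^a-r_\mu^a=(x_\mu g)_{ab}$. Since $p\le L$, and the item at time $t$ is independent of $\theta_t$,

$$\mathbb E\,\frac1K\sum_\mu(x_{\mu,t}\,g)_{ab}^2\le C\,\mathbb E\bigl[p_t+|\bar z_t-y_t|^2\bigr].\qquad∎$$

## Appendix B. Proof of Theorem 2

A *sign matrix* has independent uniform $\pm1$ entries, and $Z$ denotes a standard Gaussian vector or matrix. Throughout, $N$ is large. We use four published facts.

**(F1) Concentration** [23]. If $f$ is convex and $\ell$-Lipschitz on $[-1,1]^n$, then $\mathbb P(|f-\mathrm{med}f|\ge t)\le4e^{-t^2/16\ell^2}$ for uniform signs. The same holds for Gaussian inputs without convexity. If a subset of $\{\pm1\}^n$ has measure at least $1/2$, a uniform point is at Hamming distance more than $t$ from it with probability at most $2e^{-t^2/4n}$.

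**(F2) Singular values** [24,25]. An $n\times k$ sign matrix with $k\le n$ has norm at most $3\sqrt n$ with probability at least $1-Ce^{-cn}$. All its singular values are within $C\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-ct^2}$.

**(F3) Kernels and cones** [19, Theorem I]. Fix $\varrho\in(0,1)$. Let $\mathcal K\subseteq\mathbb R_+^N$ be a closed convex cone with $\delta(\mathcal K):=N-\mathbb E\,\mathrm{dist}(Z,\mathcal K)^2\ge\varrho N$. With probability at least $1-CN^{-2}$, the kernel of a $k\times N$ sign matrix contains a non-zero vector of $\mathcal K$ if $k\le(1-\varrho)\delta(\mathcal K)$, and contains none if $k\ge(1+\varrho)\delta(\mathcal K)$.

**(F4) Restricted singular values** [19, Theorem II]. Fix $\varrho\in(0,1)$, and let $\varrho N\le k\le N$. Let $Q$ be a compact convex subset of the unit ball with $e_k(Q):=\mathbb E\min_{w\in Q}(\sqrt k|w|-Z\cdot w)\ge\varrho\sqrt k$. Then an $N\times k$ sign matrix $G$ satisfies $\min_{w\in Q}|G^Tw|\ge e_k(Q)/2$ with probability $1-o(1)$, uniformly in $Q$.

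The expression in braces in (7) equals $1-\mathbb E\,\mathrm{dist}(Z_1,[\Lambda t,t])^2$. It vanishes at $t=0$, has positive derivative there, and is at most $1/2$. Hence $0<\alpha_c\le1/2$.

### Proof of part (a)

Choose $t>0$, and then $\Lambda'\in(\Lambda,1)$, such that

$$\alpha':=1-\mathbb E\,\mathrm{dist}(Z_1,[\Lambda't,t])^2>\alpha.$$

The cone $\mathcal K$ generated by $[\Lambda',1]^N$ contains $[\Lambda't,t]^N$, so $\delta(\mathcal K)\ge\alpha'N$.

For each $\mu$, the array $(\xi_i^\nu\xi_i^\mu)_{\nu\ne\mu,\,i\le N}$ is a $(K-1)\times N$ sign matrix. By (F3) and a union bound, with high probability each of these $K$ matrices annihilates a vector $u^\mu\in[1,1/\Lambda']^N$. Set $V_{i\mu}=\xi_i^\mu u_i^\mu$. Then $\Xi^TV$ is diagonal with diagonal entries at least $N$. The margin is at least $1-\Lambda/\Lambda'$, and $\|V\|_\infty\le1/\Lambda'$. ∎

### Auxiliary lemmas for part (b)

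If $\Lambda=0$, an exact classifier provides a non-zero vector $(\xi_i^1w_i^{1,1})_i\in\mathbb R_+^N$ in the kernel of the first matrix above. Since $\delta(\mathbb R_+^N)=N/2$, part (b) follows from (F3).

Assume now that $\Lambda>0$. Fix $\alpha_c<\alpha''<\alpha'<\min(\alpha,1)$, and put $k=\lceil\alpha'N\rceil$. For $b^+,b^-\in\mathbb R_+^N$ and $\xi\in\{\pm1\}^N$, define the box

$$Q(b^\pm,\xi):=\bigl\{w:\ \xi_iw_i\in[\Lambda b_i^{\xi_i},b_i^{\xi_i}]\ \ \forall i\bigr\}.$$

We write $Q(b,\xi)$ when $b^+=b^-=b$. Given $c_0\in(0,1)$, put

$$\tau:=\tfrac1{10}\bigl(\sqrt{\alpha'}-\sqrt{\alpha''}\bigr)\Lambda\sqrt{c_0}.$$

Call $G\in\{\pm1\}^{N\times k}$ *good for $b$* if $\|G\|\le3\sqrt N$ and, for uniform $\xi$,

$$\mathbb P_\xi\Bigl(\min_{w\in Q(b,\xi)}|G^Tw|\le4\tau N\Bigr)<\frac12.$$

**Lemma 3.** Fix $B$. For large $N$ and every $b\in[0,B]^N$ with $c_0N\le|b|^2\le N$, at least half of all matrices are good for $b$.

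*Proof.* Fix $\xi$. For $t>0$ and $w\in Q(b,\xi)$,

$$2t\,Z\cdot w-t^2|w|^2=|Z|^2-|Z-tw|^2\le S_t:=\sum_i\bigl[Z_i^2-\mathrm{dist}(\xi_iZ_i,[\Lambda tb_i,tb_i])^2\bigr].$$

By (7), $\mathbb ES_t\le\alpha_cN$. For fixed $t$ and $B$, the variance of $S_t$ is $O(N)$.

The ratio $|w|/\sqrt N$ lies in $[\Lambda\sqrt{c_0},1]$. So there is a finite set $\mathcal T\subset(0,\infty)$, independent of $N$, such that every $w\in Q(b,\xi)$ satisfies

$$\frac t2|w|^2+\frac{\alpha_cN}{2t}\le\sqrt{\alpha''N}\,|w|\quad\text{for some }t\in\mathcal T.$$

Consequently $Z\cdot w\le\sqrt{\alpha''N}|w|+\max_{t\in\mathcal T}(S_t-\alpha_cN)_+/2t$, and

$$e_k(Q(b,\xi))\ge10\tau N-O(\sqrt N).$$

Apply (F4) to $Q(b,\xi)/\sqrt N$. The minimum of $|G^Tw|$ exceeds $4\tau N$ with probability $1-o(1)$ over $G$, uniformly in $\xi$. Fubini's theorem, Markov's inequality and (F2) complete the proof. ∎

The next lemma extends this to unequal scales $b^\pm$ and to an arbitrary target point.

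**Lemma 4.** Fix $B$, and let $G$ be good for $b=(b^++b^-)/2\in[0,B]^N$. For large $N$ and every $v\in\mathbb R^k$,

$$\mathbb P_\xi\bigl(\mathrm{dist}(v,G^TQ(b^\pm,\xi))\le2\tau N\bigr)\le4\exp\Bigl(-\frac{\tau^2N}{144B^2}\Bigr).$$

*Proof.* Extend $Q(b^\pm,\xi)$ to $\xi\in[-1,1]^N$ by interpolating the lower and upper endpoints of each interval affinely. The set of pairs $(\xi,w)$ with $w\in Q(b^\pm,\xi)$ is then convex, and the endpoints have slopes at most $B$. Hence $f(\xi):=\mathrm{dist}(v,G^TQ(b^\pm,\xi))$ is convex and $3B\sqrt N$-Lipschitz.

Suppose that $\mathrm{med}f<3\tau N$. By (F1), both $f(\xi)$ and $f(-\xi)$ are at most $4\tau N$ with probability at least $1/2$. On this event, let $w$ and $\tilde w$ be the respective minimisers. Then $(w-\tilde w)/2\in Q(b,\xi)$ and $|G^T(w-\tilde w)/2|\le4\tau N$. This contradicts the goodness of $G$. Thus $\mathrm{med}f\ge3\tau N$, and (F1) gives the claim. ∎

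### Proof of part (b)

Let $G$ consist of the first $k$ archetypes. Call the next $n=\lfloor(\alpha-\alpha')N/2\rfloor$ archetypes the *test* archetypes. By (F2), Hoeffding's inequality and union bounds, there is $\delta_0>0$ such that, with high probability:

- $\|G\|\le3\sqrt N$;
- $|G^Tv|\ge\frac12\sqrt k\,|v|$ for every $v$ with at most $\delta_0N$ non-zero entries;
- at each site, each sign occurs in at least $n/3$ test archetypes.

The first two properties give $c_1>0$ such that

$$G^Tw=0,\quad|J|\le\delta_0N\quad\Longrightarrow\quad|w\mathbf 1_{J^c}|\ge c_1|w|.\tag{11}$$

Suppose that, on this event, an exact classifier exists. Let $w^\mu$ be the test columns of $W^1$. By Lemma 1 they are non-zero and lie in $\ker G^T$.

**Step 1: the weights lie in boxes.** Fix a site $i$ and a sign $\pm$. Consider the numbers $u^\mu=\xi_i^\mu w_i^\mu$ over the test classes with $\xi_i^\mu=\pm1$, and let $b_i^\pm$ be the mean of the $L-1$ largest.

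Apply (2) to the item whose first class has the smallest of these numbers and whose other classes have the $L-1$ largest. This gives $u_{\min}\ge\Lambda b_i^\pm\ge\Lambda u_{\min}$, so $u_{\min}\ge0$. All the numbers therefore lie in $[\Lambda b_i^\pm,Lb_i^\pm]$. At most $L$ of them exceed $b_i^\pm$, and we call those entries *exceptional*.

Put $b=(b^++b^-)/2$, and rescale the weights so that $|b|^2=N$. Then

$$|w_i^\mu|\le2Lb_i,\qquad\frac1n\sum_\mu|w^\mu|^2\ge\frac23\Lambda^2N.$$

Applying (11) to the longest column gives a constant $c_0\in(0,1)$ such that

$$|b\mathbf 1_{J^c}|^2\ge2c_0N\quad\text{whenever }|J|\le\delta_0N.$$

This choice of $c_0$ fixes $\tau$.

**Step 2: truncation and rounding.** Choose $0<\eta\le\delta_0$ with $2\eta\ln(18/\tau)\le\tau^2/288$. We have $\sum_{j\ge1}4^j\#\{i:b_i>2^j\}\le4N/3$. So there is $B=2^j$, with $1\le j\le\lceil2/\eta\rceil$, for which $J:=\{i:b_i>B\}$ satisfies $|J|\le\eta N/B^2$.

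Define $\hat b^\pm$ by setting $b^\pm$ to zero on $J$ and rounding it down to multiples of $1/N$ elsewhere. Then $\hat b:=(\hat b^++\hat b^-)/2$ lies in $[0,B]^N$, and $c_0N\le|\hat b|^2\le N$. Call any triple $(B,J,\hat b^\pm)$ on this grid and within these bounds a *profile*. There are $e^{O(N\ln N)}$ profiles.

Say that $\xi$ *fits* a profile if, for some $w'\in Q(\hat b^\pm,\xi)$, the vector $G^Tw'$ is within $N^{3/4}$ of the subspace $G^T\mathbb R^J$.

There are at most $2LN$ exceptional entries, so at least $n/2$ test columns contain only $O(1)$ of them. Outside $J$, each such column is within Euclidean distance $O(1)$ of $Q(\hat b^\pm,\xi^\mu)$. It also lies in $\ker G^T$, so $\xi^\mu$ fits. Thus, if an exact classifier exists, *at least $n/2$ test archetypes fit one common profile*.

**Step 3: all profiles at once.** Fix a profile. By Lemma 3 and (F1), except with probability $2e^{-N^{3/2}/4}$, the matrix $G$ differs in at most $N^{7/4}$ entries from a matrix $G'$ that is good for $\hat b$. By a union bound, with high probability this holds for every profile. Condition on such a $G$, and choose one $G'$ for each profile.

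Since $|G-G'|^2\le4N^{7/4}$, the singular value decomposition gives

$$G-G'=E_1+E_2,\qquad\mathrm{rank}\,E_1\le4N^{7/8},\qquad\|E_2\|\le N^{7/16}.$$

The subspace $\mathcal S:=G^T\mathbb R^J+\mathrm{range}(E_1^T)$ has dimension at most $2\eta N/B^2$.

Suppose that $\xi$ fits, with witness $w'$. Then $|w'|\le2\sqrt N$, so $G'^Tw'$ has norm at most $6N$ and lies within $o(N)$ of $\mathcal S$. It is therefore within $2\tau N$ of a point in a fixed $\tau N$-net of the ball of radius $6N$ in $\mathcal S$. Such a net can be chosen with at most $(18/\tau)^{\dim\mathcal S}$ points. Lemma 4, applied to $G'$, and the choice of $\eta$ give

$$\mathbb P_\xi(\xi\text{ fits})\le4\exp\Bigl(-\frac{\tau^2N}{288B^2}\Bigr)\le e^{-c_2N},$$

where $c_2>0$ does not depend on the profile.

**Step 4: conclusion.** The test archetypes are independent of one another and of $G$. The conditional probability that $n/2$ of them fit a common profile is at most

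$$e^{O(N\ln N)}\,2^n\,e^{-c_2Nn/2}.$$

This tends to zero, because $n$ is proportional to $N$. ∎

## Appendix C. Proof of Theorem 3

We need a dual basis that is close to $\Xi$ both entrywise and in operator norm. The pseudo-inverse gives only the second kind of control directly. We split the sites into two halves and let each half cancel the overlaps produced by the other. The clipping in Step 1 below is adapted from the construction of Kashin representations [26], and the decoupling in Step 3 is standard [24].

**Lemma 5.** There is an absolute constant $C$ with the following property. For every sufficiently small fixed $\alpha>0$ and $K=\lfloor\alpha N\rfloor$, with high probability there is a matrix $R$ such that

$$\Xi^T(\Xi+R)=NI,\qquad\|R\|_\infty\le C\sqrt\alpha,\qquad\|R\|\le C\sqrt{\alpha N}.$$

*Proof.* Split the rows of $\Xi$ into two blocks $X$ and $X'$ whose sizes differ by at most one. Let $H'$ be the off-diagonal part of $X'^TX'$. It suffices to solve $X^TR=-H'$ within the stated bounds. We then exchange the roles of the blocks and stack the two solutions.

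**Step 1: a bounded Lipschitz right inverse.** Let $X$ have $n$ rows. By (F2) and a union bound, there is an absolute $\delta>0$ such that the following hold with high probability. First, $\|X\|\le3\sqrt n$. Second, deleting any $\delta n$ or fewer rows leaves a matrix with least singular value at least $\sqrt n/2$. Condition on such an $X$.

Let $\mathrm{clip}$ denote coordinatewise projection onto $[-1,1]$. The map $T(u):=X^T\mathrm{clip}(Xu)$ is the gradient of a convex function $\Phi$. If $|u|\le r:=\sqrt{\delta/18}$, at most $\delta n/2$ coordinates of $Xu$ are clipped. Hence, on this ball,

$$(T(u)-T(u'))\cdot(u-u')\ge\tfrac n4|u-u'|^2.$$

For $|h|\le nr/4$, minimise $\Phi(u)-h\cdot u$ over the ball. On its boundary $(T(u)-h)\cdot u\ge0$, so the Lagrange multiplier vanishes and the minimiser solves $T(u)=h$. This solution $u(h)$ is unique in the ball, odd, and $4/n$-Lipschitz.

Put $\Psi(h):=\mathrm{clip}(Xu(h))$, and extend $\Psi$ to $\mathbb R^K$ by first projecting onto $\{|h|\le nr/4\}$. Then $\Psi$ is odd and $12/\sqrt n$-Lipschitz, with values in $[-1,1]^n$. For an absolute $c_3>0$, it satisfies $X^T\Psi(h)=h$ whenever $|h|\le c_3N$.

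**Step 2: Gaussian right-hand sides.** Define a norm on $K\times K$ matrices by

$$\mathsf N(H):=\min\bigl\{\max(\|R\|_\infty,\|R\|/\sqrt N):\ X^TR=H\bigr\}.$$

Applying $\Psi$ columnwise to a matrix with $|H|=c_3N$ shows, by homogeneity, that $\mathsf N(H)\le C|H|/N$.

Let $Z$ be a $K\times K$ Gaussian matrix, let $t=c_3N/(2\sqrt K)$, and put $R=\Psi(tZ)$ columnwise. With high probability all columns of $tZ$ have norm at most $c_3N$, and then $X^TR=tZ$.

The columns of $R$ are independent and centred. For a unit vector $v$, the function $Z\mapsto|Rv|$ is therefore $\ell$-Lipschitz with $\ell\le C\sqrt{N/K}$, and $\mathbb E|Rv|^2\le\ell^2K$. By (F1) and a $1/2$-net of at most $5^K$ unit vectors, $\|R\|\le C\sqrt N$ with high probability.

Thus $\mathsf N(18\sqrt NZ)$ has median at most $C_1\sqrt\alpha$, for an absolute constant $C_1$. It is also $C/\sqrt N$-Lipschitz in $Z$. By (F1), the convex function $f(H):=(\mathsf N(H)-C_1\sqrt\alpha)_+$ satisfies

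$$\mathbb Ef(18\sqrt NZ)=O(N^{-1/2}).$$

**Step 3: comparison with $H'$.** Let $P$ be diagonal with independent uniform $0/1$ entries, and put $Y=X'(I-P)$. Then $H'=4\,\mathbb E_P[Y^TX'P]$.

Given $P$, let $\Gamma$ be a standard Gaussian matrix that has the signs of $X'$ in the columns selected by $P$ and is otherwise independent of $X'$. It is independent of $Y$, and $X'P=\sqrt{\pi/2}\;\mathbb E[\Gamma\mid X',P]$. Given $Y$, the columns of $Y^T\Gamma$ are independent Gaussians with covariance at most $\|Y\|^2I$. Adding an independent centred Gaussian matrix turns $Y^T\Gamma$ into $\|Y\|Z$.

The function $f$ depends only on $X$, which is independent of $X'$. Jensen's inequality therefore gives

$$\mathbb Ef(H')\le\mathbb Ef\bigl(4\sqrt{\pi/2}\,Y^T\Gamma\bigr)\le\mathbb Ef(6\|X'\|Z)=O(N^{-1/2}).$$

In the last step, $\|X'\|\le3\sqrt N$ outside an exponentially unlikely event, on which $\|X'\|\le N$. By Markov's inequality, $\mathsf N(H')\le2C_1\sqrt\alpha$ with high probability. ∎

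### Proof of Theorem 3

We may assume that $K=\lfloor\alpha N\rfloor$ for a small fixed $\alpha$. Indeed, we can add independent archetypes and later delete their columns from $V$, which neither lowers the margin nor raises $\Theta$. We write $o_\alpha$ for quantities that vanish as $\alpha\to0$, uniformly in $N$, in the item and in $F$.

Take $V=\Xi+R$ from Lemma 5. Then $c_\mu=1$, $\|V\|_\infty\le1+o_\alpha$, and the margin is at least $1-\Lambda-o_\alpha$. By (F2) and (4),

$$\Theta\le\frac{1+\lambda}{2(1-\Lambda)}+o_\alpha.$$

This proves case 3, and all cases when $L=1$. Assume now that $q=1$ and $\ell:=L-1\ge1$.

**Step 1: reduction to the archetypes.** Fix an item, a module with class $\nu=\mu_a$, and a set $F$ of $pN$ sites. Put $d^0:=\Xi^T(\xi^\nu\mathbf 1_F)/N$. Its $\nu$-th component is $p$. Let $u$ be the norm of its other components. Then

$$|d-d^0|\le o_\alpha\sqrt p,\qquad|y^a\cdot(d-d^0)|\le o_\alpha\,p,$$

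$$p^2+u^2\le(1+o_\alpha)p,\qquad y^a\cdot d^0\ge p-\lambda\min(\ell p,\sqrt\ell\,u).$$

By (3), it is enough to find $c>0$, independent of small $\alpha$, such that

$$\Upsilon:=(1+\lambda)\Bigl(p+\frac{u^2}p\Bigr)+2\lambda\min\Bigl(\ell,\frac{\sqrt\ell\,u}p\Bigr)\le2-c.\tag{12}$$

**Step 2: a uniform bound on $u$.** Let $X$ now denote the sign matrix $(\xi_i^\nu\xi_i^\mu)_{i\le N,\,\mu\ne\nu}$. For any fixed $h\ge0$,

$$u=\max_{|v|=1}\frac1N\sum_{i\in F}(Xv)_i\le hp+\sqrt{p/N}\,\max_{|v|=1}|(Xv-h\mathbf 1)_+|.$$

For fixed $v$, the last norm is convex and $1$-Lipschitz in $X$. Its second moment is at most $N\omega_h^2$. Here $\omega_0^2=1/2$ by symmetry, and $\omega_h^2=2e^{-h^2/2}$ for $h>0$ by Hoeffding's inequality.

Apply (F1) on a $\sqrt\alpha$-net of at most $(3/\sqrt\alpha)^K$ unit vectors, use $\|X\|\le3\sqrt N$ between net points, and take a union bound over $\nu$. With high probability, for all $\nu$ and $F$,

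$$u\le hp+(\omega_h+o_\alpha)\sqrt p.\tag{13}$$

**Step 3: case 1.** Taking $h=0$ in (13) gives

$$\Upsilon\le(1+\lambda)\min\bigl(1,p+\tfrac12\bigr)+2\lambda\min\bigl(\ell,\sqrt{\ell/(2p)}\bigr)+o_\alpha.$$

The main term is increasing on $(0,\frac1{2\ell}]$, convex on $[\frac1{2\ell},\frac12]$, and non-increasing on $[\frac12,1]$. Its maximum is therefore the larger of

$$(1+\lambda)\frac{\ell+1}{2\ell}+2\lambda\ell\qquad\text{and}\qquad1+\lambda(1+2\sqrt\ell).$$

At $\lambda=3/(4\ell+5)$, the first is at most $2$ because $\ell\ge1$. The second is at most $2$ because $(2\sqrt\ell-1)(\sqrt\ell-1)\ge0$. Both are strictly increasing in $\lambda$, so (12) holds for $\lambda<3/(4L+1)$.

**Step 4: case 2.** Choose $h$ large and then $p_0$ small, both depending only on $\Lambda$, so that

$$2\bigl[p+(h\sqrt p+\omega_h)^2\bigr]\le1-\Lambda\qquad\text{for }p\le p_0.$$

For these $p$, the bound (13) gives $\Upsilon\le1+\Lambda+o_\alpha$. For $p\ge p_0$, the bound $p^2+u^2\le(1+o_\alpha)p$ gives

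$$\Upsilon\le1+\frac\Lambda\ell+\frac{2\Lambda}{\sqrt{\ell p_0}}+o_\alpha.$$

Hence (12) holds once $L$ is large in terms of $\Lambda$. ∎
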